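# The Exact Range of the Bayes Risk in the Normal Linear Model With Incomplete Prior Shape Specification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust Bayesian analysis of the normal linear model often places the prior covariance between two matrices while keeping the prior normal. Here normality is dropped, and the same two matrices bound only the curvature of the log-prior. For a given prior covariance, we determine the possible error covariances of the Bayes estimator when the model may contain any number of nuisance parameters. Their closure is exactly a Löwner interval, whose lower end is given by an explicit matrix harmonic mean. We obtain this interval both for general and for symmetric priors. The lower bound holds in every dimension and is approached by high-dimensional non-normal priors. In that limit, the normal-theory estimator is Gamma-minimax regret among all estimators, and the regret has a closed form. Consequences include the sharp factor by which any nonlinear filter can improve on the Kalman filter under curvature bounds on the noise.**

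***Index Terms*—Bayes risk, gamma-minimax regret, Kalman filter, log-concave prior, Löwner order, robust Bayesian analysis.**

## I. Introduction

Let a random parameter $\theta\in\mathbb R^K$ be observed through

$$y\mid\theta\sim\mathcal N(C\theta,R_{nn}),\tag{1}$$

with $C\in\mathbb R^{N\times K}$ arbitrary and $R_{nn}\succ0$. Put $\Omega=C^TR_{nn}^{-1}C$. For the prior $\mathcal N(\mu,R)$, the Bayes estimator is

$$\hat\theta_R=\mu+\Sigma(R)C^TR_{nn}^{-1}(y-C\mu),\qquad \Sigma(R)=(R^{-1}+\Omega)^{-1}.\tag{2}$$

Under any other prior $\pi$ with mean $\mu$ and covariance $R$, this rule is still the best affine estimator and still has error covariance $\Sigma(R)$. The Bayes estimator, however, attains the smaller matrix

$$M(\pi)=\mathsf E\,\mathrm{Cov}(\theta\mid y),$$

whose trace is the Bayes risk.

Leamer [15], DasGupta and Studden [8], and Pham, Bui, and Venkatesh [16] describe incomplete prior knowledge by the normal priors whose covariance lies in

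$$\mathcal R=\{R:R_{\min}\preceq R\preceq R_{\max}\},\qquad 0\prec R_{\min}\prec R_{\max}.\tag{3}$$

The conditional Γ-minimax estimate for this class is the subject of [16]. The class guards against a wrong covariance, but it takes the shape of the prior for granted. We keep the two elicited matrices and admit every density $\pi=e^{-V}$, with $V$ smooth, such that

$$R_{\max}^{-1}\preceq\nabla^2V(\theta)\preceq R_{\min}^{-1}\quad\text{for all }\theta.\tag{4}$$

The normal members of this class are those of (3), and every member has its covariance in $\mathcal R$ (Appendix A). Suppose that the covariance has been specified completely. Which values can $M(\pi)$ still take? Can any rule exploit the non-normality without knowing its form?

Existing results give partial answers. The Van Trees inequality [18], combined with those of Brascamp–Lieb [4] and Kantorovich, bounds the ratio of $\Sigma(R)$ to $M(\pi)$ by $(\kappa+1)^2/(4\kappa)$ when $R_{\max}\preceq\kappa R_{\min}$. This bound ignores the noise level and diverges as $R_{\min}\to0$. Other lower bounds on the Bayes risk use log-concavity [1] or Poincaré constants [13], [19]. Tight bounds are known over Kullback–Leibler balls, where the extremal priors are normal [10]. Kulkarni [14] shows that linear rules are nearly optimal for most low-dimensional projections of a log-concave vector. Courtade and Fathi [7] show that near-equality in the Poincaré inequality forces an approximately normal factor. To our knowledge, the range of $M(\pi)$ under (4) has not been determined.

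Our main result is a lower bound on $M(\pi)$ (Theorem 1), together with a proof that no further dimension-free restriction exists (Theorem 2). Thus a known covariance with unknown shape produces the same range of risks as a normal shape with covariance in an explicit interval $[R_*,R]$. We then solve the associated Γ-minimax regret problem over all estimators (Theorem 3). Unlike the criterion in [16], all risks here are averaged over the data.

Section II states these results, Section III derives sharp bounds on the cost of assuming normality, and Section IV concludes. The proofs are in the Appendices.

*Notation:* The symbols $\preceq$ and $\prec$ refer to the Löwner order. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For random vectors, $\bar F=\mathsf EF$, $F^\circ=F-\bar F$, $\langle F,h\rangle=\mathsf E[F^Th]$, and $\|F\|^2=\langle F,F\rangle$. Finally, $\Sigma_{\min}=\Sigma(R_{\min})$ and $\Sigma_{\max}=\Sigma(R_{\max})$.

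## II. The Range of the Bayes Risk

We treat two classes together, indexed by $r\in\{2,3\}$. The class $\Gamma_2$ contains all priors satisfying (4). The class $\Gamma_3$ contains those that are also symmetric about their mean.

Set $A=R_{\max}^{-1}$, $B=R_{\min}^{-1}$, and $D=B-A$. Fix any $\kappa>1$ and $s>0$ with

$$B\preceq\kappa A,\qquad\Omega\preceq sA.\tag{5}$$

Thus $\kappa$ bounds the width of the specification and $s$ bounds the signal-to-noise ratio. Write $k=\kappa-1$ and

$$\varepsilon=\frac{k}{k+r}\left(\frac{s}{1+s}\right)^r\in(0,1).\tag{6}$$

For $R\in\mathcal R$, let $G=R^{-1}-A$, so that $0\preceq G\preceq D$. Define $R_*$ by

$$R_*^{-1}=A+G\big((1-\varepsilon)D+\varepsilon G\big)^{-1}D.\tag{7}$$

For $G\succ0$, the last term is the harmonic mean $[(1-\varepsilon)G^{-1}+\varepsilon D^{-1}]^{-1}$. Choose an invertible $P$ with $D=PP^T$ and $G=P\,\mathrm{diag}(x_i)P^T$, where $x_i\in[0,1]$. Then

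$$R_*^{-1}-R^{-1}=P\,\mathrm{diag}(d(x_i))P^T,\qquad d(x)=\frac{\varepsilon x(1-x)}{1-\varepsilon+\varepsilon x}.\tag{8}$$

### A. The Lower Bound

The main tool is the following variance inequality.

*Lemma 1:* Let $A=I$, let $\pi\in\Gamma_r$ have mean zero and covariance $R$, and define $t>0$ by $1+rt=(1+1/s)^r$. Let $g$ be smooth with bounded gradient, and odd if $r=3$. Then

$$\mathrm{Var}\,g+t\,\|(\nabla g)^\circ\|^2\ \ge\ (\mathsf E\nabla g)^TR_*(\mathsf E\nabla g).\tag{9}$$

See Appendix B. Applying the lemma to the bias of an arbitrary estimator gives the first half of the main result.

*Theorem 1:* Every $\pi\in\Gamma_r$ with covariance $R$ satisfies

$$\Sigma(R_*)\preceq M(\pi)\preceq\Sigma(R).\tag{10}$$

See Appendix C.

### B. Attainability

To express that (10) is exact in a dimension-free sense, we embed $\theta$ in a larger model. Add nuisance parameters $\xi\in\mathbb R^m$, observed with independent noise through $z\mid\xi\sim\mathcal N(\sqrt s\,\xi,I)$. Require the joint prior $e^{-V(\theta,\xi)}$ to satisfy

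$$\mathrm{diag}(A,I)\preceq\nabla^2V\preceq\mathrm{diag}(B,\kappa I).\tag{11}$$

The enlarged model satisfies (5) with the same $\kappa$ and $s$.

Let $\Gamma_r^m(R)$ consist of these joint priors that have mean zero, $\mathrm{Cov}(\theta)=R$, and $\mathrm{Cov}(\theta,\xi)=0$, and that are even if $r=3$. Write $M_\theta(\pi)=\mathsf E\,\mathrm{Cov}(\theta\mid y,z)$. Because $\xi$ is uncorrelated with $\theta$, the best affine estimator of $\theta$ is still (2).

*Theorem 2:* Let $R_{\min}\prec R\prec R_{\max}$. The closure of $\{M_\theta(\pi):\pi\in\Gamma_r^m(R),\ m\ge1\}$ is

$$\{M:\ \Sigma(R_*)\preceq M\preceq\Sigma(R)\}.$$

See Appendix D.

*Remarks:*

- No commutation among $R$, $R_{\min}$, $R_{\max}$, and $\Omega$ is assumed.
- The extremal priors couple $\theta$ to normalized sums of products of $r$ nuisance coordinates. The data reveal a fraction $(s/(1+s))^r$ of the variance of such a sum, which explains the second factor in (6). The covariance constraint excludes couplings of degree one, and symmetry excludes those of degree two.
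- Suppose that $R_{\max}=\kappa R_{\min}$ and that $s$ is the largest eigenvalue of $R_{\max}\Omega$. Then $m+1$ copies of (1) already contain the enlarged model. After whitening, take the leading eigendirection of each extra copy as a coordinate of $\xi$, and give its other coordinates independent standard normal priors.

### C. The Γ-Minimax Regret Solution

It is classical that (2) minimizes the maximum *risk* when only the mean and covariance are known [3]. That criterion gives no credit for doing better under favorable priors. The *regret*

$$\mathrm{reg}(\hat\theta,\pi)=\mathsf E_\pi|\hat\theta-\theta|^2-\mathrm{tr}\,M_\theta(\pi)$$

does give such credit, so a nonlinear rule might be expected to improve on (2).

*Theorem 3:* Let $R_{\min}\prec R\prec R_{\max}$. With the infimum over all measurable $\hat\theta(y,z)$,

$$\lim_{m\to\infty}\ \inf_{\hat\theta}\ \sup_{\pi\in\Gamma_r^m(R)}\mathrm{reg}(\hat\theta,\pi)=\mathrm{tr}\,[\Sigma(R)-\Sigma(R_*)].$$

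The regret of the rule (2) is at most this value for every $m$.

See Appendix E. For comparison, when the covariance is unknown, non-normal priors add nothing to the worst regret of an affine rule.

*Proposition 1:* In model (1), let $\hat\theta=\mu+L(y-C\mu)$ for a fixed matrix $L$. Its largest regret over the priors in $\Gamma_2$ with mean $\mu$ is attained at a normal prior.

See Appendix F. Regret guarantees for affine rules over the normal class (3), of the kind studied by Eldar and Merhav [9], therefore extend to (4) with the nonlinear Bayes rule as competitor.

## III. The Cost of Assuming Normality

### A. Sharp Constants

Maximizing over $R$ gives the following results, which are proved in Appendix G.

*Corollary 1:* Every $\pi\in\Gamma_r$ with covariance $R$ satisfies

$$\Sigma(R)-M(\pi)\preceq\frac{\varepsilon}{(1+\sqrt{1-\varepsilon})^2}\,(\Sigma_{\max}-\Sigma_{\min}),\tag{12}$$

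$$\Sigma(R)\preceq\Lambda M(\pi),\qquad\Lambda=1+\frac{k\varepsilon}{\big(1+\sqrt{\kappa(1-\varepsilon)}\big)^2}.\tag{13}$$

For each $\kappa$, $s$, and $r$, both constants are the smallest that are valid for all models satisfying (5).

The factor $\Lambda$ stays finite as $R_{\min}\to0$. This covers normal priors truncated by arbitrary convex constraints.

*Corollary 2:* Let $\pi\propto\exp(-\tfrac12\theta^TA\theta-W(\theta))$ be a density with covariance $R$, where $W$ is convex and may take the value $+\infty$. If $\Omega\preceq sA$, then

$$M(\pi)\succeq\left[1-\left(\frac{s}{1+s}\right)^r\right]\Sigma(R),$$

with $r=2$ in general and $r=3$ if $W$ is even. The constant is sharp.

The factor also stays finite as $s\to\infty$. This allows the observation noise to be non-normal as well.

*Corollary 3:* Consider a discrete-time linear state-space model whose initial state, process noises, and measurement noises are independent. Suppose that each has a smooth density $e^{-V_i}$ with $A_i\preceq\nabla^2V_i\preceq\kappa A_i$ for some $A_i\succ0$. At every time, the error covariance of the Kalman filter based on the true moments is at most

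$$1+\frac{(\kappa-1)^2}{\big(\sqrt{\kappa-1+r}+\sqrt{r\kappa}\big)^2}\tag{14}$$

times that of the optimal nonlinear filter, in the Löwner order. Here $r=2$ in general, and $r=3$ if all the densities are symmetric. No smaller constant holds for all such models.

### B. Numerical Values

Table I evaluates these formulas. For example, if the curvature of each noise varies by at most a factor of two, the Kalman filter is within 7.2% of optimal for every linear function of the state, whatever the dimension or horizon.

**TABLE I. The sharp factor Λ (general / symmetric priors)**

| $\kappa$ | $s=1$ | $s=10$ | $s\to\infty$ | Classical bound |
|---|---|---|---|---|
| 2 | 1.015 / 1.005 | 1.057 / 1.036 | 1.072 / 1.051 | 1.125 |
| 4 | 1.056 / 1.022 | 1.254 / 1.169 | 1.351 / 1.257 | 1.563 |
| 10 | 1.126 / 1.052 | 1.777 / 1.531 | 2.335 / 2.013 | 3.025 |
| $\infty$ | 1.333 / 1.143 | 5.762 / 4.021 | $\infty$ | $\infty$ |

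## IV. Conclusion

Under curvature bounds, uncertainty about the shape of a prior has the same effect on the Bayes risk as an explicit interval of uncertainty about a normal covariance. The normal-theory estimator is minimax regret against it.

The bounds hold in every dimension, while their exactness is proved in the limit of many nuisance coordinates. We have not determined the range in a fixed dimension, or the sharp bound for the total error over all coordinates of a large model.

## Appendix A: Supporting Results

We use three published facts about a density $e^{-V}$ with $V$ smooth and $H=\nabla^2V\succ0$.

**(T1)** For smooth square-integrable $f$, $\mathrm{Var}f\le\mathsf E[\nabla f^TH^{-1}\nabla f]$ [4]. In particular, $\mathrm{Var}f\le\mathsf E|\nabla f|^2$ if $H\succeq I$.

**(T2)** If $H\succeq I$ and both $V$ and $f$ are even, then $\mathrm{Var}f\le\frac12\mathsf E|\nabla f|^2$ [5]. See [6] for its earlier history.

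**(T3)** Let $\mathcal Lu=-\Delta u+\nabla V^T\nabla u$. For $u\in C_c^\infty$ and smooth $\phi$,

$$\mathsf E[\phi\,\mathcal Lu]=\langle\nabla\phi,\nabla u\rangle,\qquad\mathsf E(\mathcal Lu)^2=\mathsf E|\nabla^2u|^2+\langle\nabla u,H\nabla u\rangle.$$

The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(e^{-V})$ [5].

Under (4), (T1) gives $\mathrm{Cov}(\theta)\preceq R_{\max}$. The Cramér–Rao inequality gives $\mathrm{Cov}(\theta)\succeq(\mathsf EH)^{-1}\succeq R_{\min}$.

*Lemma 2:* Let $P_n$ and $P_n'$ be joint laws of $\theta\in\mathbb R^K$ and an observation, whose space may depend on $n$. Suppose that their total variation distance tends to zero and that $\mathsf E|\theta|^4$ is bounded under both. Then the difference between their matrices $\mathsf E\,\mathrm{Cov}(\theta\mid\text{observation})$ tends to zero. The same holds for $\mathrm{Cov}(\theta)$.

*Proof:* Fix a vector $c$. The minimal root mean squared error for $c^T\theta$ is its $L^2$ distance from a subspace. Clipping $c^T\theta$ to $[-\tau,\tau]$ changes this distance by $O(1/\tau)$, uniformly in $n$. For the clipped variable, estimators can be restricted to $[-\tau,\tau]$, so the two minimal risks differ by at most $4\tau^2$ times the total variation distance. Let $n\to\infty$ and then $\tau\to\infty$. The covariance is the case of no observation. ∎

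## Appendix B: Proof of Lemma 1

Step 1 uses the $L^2$ method of [5], keeping track of the mean of the gradient as in [12], [17]. The later separation of means from fluctuations, like the form of (7), parallels the Hashin–Shtrikman bounds for composite media [11].

*Step 1: A vector field associated with $g$.* Choose $u_j\in C_c^\infty$ with $\mathcal Lu_j\to g-\mathsf Eg$ in $L^2(\pi)$. If $r=3$, take odd parts, so that each $\nabla u_j$ is even. By (T3) and $H\succeq I$, the fields $\nabla u_j$ form a Cauchy sequence in $L^2$. Call the limit $F$.

Apply (T1), or (T2) if $r=3$, to each component of $\nabla u_j$. Passing to the limit in (T3) gives

$$\mathrm{Var}\,g\ge(r-1)\|F^\circ\|^2+\langle F,HF\rangle.\tag{15}$$

We also obtain $\langle F,\nabla\phi\rangle=\mathrm{Cov}(g,\phi)$ for every smooth $\phi$ with bounded gradient.

Put $h=\nabla g$ and $p=(H-I)F$. Integration by parts gives $\mathrm{Cov}(g,\partial_iV)=\mathsf E\partial_ig$. The choices $\phi=\theta_i$, $\phi=\partial_iV$, and $\phi=g$ therefore yield

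$$\bar F=\mathrm{Cov}(\theta,g),\qquad\bar p=\bar h-\bar F,\qquad\mathrm{Var}\,g=\bar F^T\bar h+\langle F^\circ,h^\circ\rangle.\tag{16}$$

Since $\langle F,HF\rangle=\bar F^T\bar h+\|F^\circ\|^2+\langle F^\circ,p^\circ\rangle$, inequality (15) becomes

$$\langle F^\circ,h^\circ-p^\circ\rangle\ge r\|F^\circ\|^2.\tag{17}$$

*Step 2: The fluctuations.* Note that $1/\varepsilon=(1+r/k)(1+rt)$. Choose $\nu\in(0,1)$ with $(1+\nu)^2=4\nu/\varepsilon$. We claim that

$$\langle F^\circ,p^\circ\rangle-\frac{\|p^\circ\|^2}{k}\le\nu\big(\langle F^\circ,h^\circ\rangle+t\|h^\circ\|^2\big).\tag{18}$$

This is clear if $F^\circ=0$. Otherwise let $a=\|F^\circ\|$, $p_0=\langle F^\circ,p^\circ\rangle/a$, and $h_0=\langle F^\circ,h^\circ\rangle/a$. By Cauchy–Schwarz, it suffices to prove

$$a(p_0-\nu h_0)\le p_0^2/k+\nu th_0^2.$$

We may assume $p_0>\nu h_0$. By (17), $a\le(h_0-p_0)/r$. Moreover,

$$r\left(\frac{p_0^2}{k}+\nu th_0^2\right)-(h_0-p_0)(p_0-\nu h_0)=\left(1+\frac rk\right)p_0^2-(1+\nu)p_0h_0+\nu(1+rt)h_0^2.$$

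The right side is a perfect square by the choice of $\nu$. This proves (18).

*Step 3: The means.* Since $0\preceq H-I\preceq D$, we have $(H-I)D^{-1}(H-I)\preceq H-I$ [16, Lemma 4]. Hence $p^TD^{-1}p\le F^Tp$ pointwise, which is Leamer's ellipsoid condition [15]. Take expectations, separate means from fluctuations, and use $D^{-1}\succeq I/k$. Together with (16) and (18), this gives

$$\bar p^TD^{-1}\bar p-\bar F^T\bar p\le\nu\big(\mathrm{Var}\,g-\bar F^T\bar h+t\|h^\circ\|^2\big).\tag{19}$$

*Step 4: Varying the linear part.* Write $g=g_0+\alpha^T\theta$ with $\mathrm{Cov}(\theta,g_0)=0$. Let $b=\mathsf E\nabla g_0$ and $\mathcal E=\mathrm{Var}\,g_0+t\|h^\circ\|^2$.

For any $w\in\mathbb R^K$, the function $g_0+w^TR^{-1}\theta$ satisfies the hypotheses on $g$ and has the same $h^\circ$. By (16), it has $\bar F=w$ and $\bar p=b+Gw$. Thus (19) gives

$$(b+Gw)^TD^{-1}(b+Gw)-w^T(b+Gw)+\nu w^Tb\le\nu\mathcal E.$$

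With $P$ as in (8), put $\beta=P^{-1}b$ and $\omega=P^Tw$. Then, for every $\omega$,

$$\sum_i\big[\beta_i^2+(2x_i-1+\nu)\beta_i\omega_i-x_i(1-x_i)\omega_i^2\big]\le\nu\mathcal E.$$

If $x_i\in\{0,1\}$, boundedness in $\omega_i$ forces $\beta_i=0$. Otherwise the maximum of the $i$th term is

$$\beta_i^2\,\frac{(1-\nu)^2+4\nu x_i}{4x_i(1-x_i)}=\frac{\nu\beta_i^2}{d(x_i)}.$$

Therefore $\sum_{0<x_i<1}\beta_i^2/d(x_i)\le\mathcal E$. By (8), every vector $v$ satisfies

$$2v^Tb-v^T(R_*^{-1}-R^{-1})v\le\mathcal E.$$

Adding $2v^T\alpha-v^TR^{-1}v\le\alpha^TR\alpha$ gives

$$2v^T\mathsf E\nabla g-v^TR_*^{-1}v\le\mathrm{Var}\,g+t\|h^\circ\|^2.$$

Taking $v=R_*\mathsf E\nabla g$ proves (9). ∎

## Appendix C: Proof of Theorem 1

The upper bound is the error covariance of (2). For the lower bound we use a bias–variance argument, as in the optimal-bias bound [2], but retain Bhattacharyya terms up to order $r$.

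Affine changes of variables reduce the problem to $A=I$, $R_{nn}=I$, and $\mu=0$. Then $\|C\|_{\rm op}^2\le s$. Fix $c\in\mathbb R^K$. By density, it suffices to bound the risk of estimators $f\in C_c^\infty(\mathbb R^N)$ of $c^T\theta$. If $r=3$, the posterior mean is odd in $y$, so we may take $f$ odd.

Let $\psi(x)=\mathsf Ef(x+v)$, where $v\sim\mathcal N(0,I)$. Bessel's inequality for Hermite polynomials gives

$$\mathrm{Var}(f(y)\mid\theta)\ge\sum_{j=1}^r\frac{|\nabla^j\psi(C\theta)|^2}{j!}.$$

Put $g(\theta)=c^T\theta-\psi(C\theta)$ and $\zeta=\nabla\psi(C\theta)$. Then $\nabla g=c-C^T\zeta$, so $\|(\nabla g)^\circ\|^2\le s\|\zeta^\circ\|^2$. Write $e_j=\mathsf E|\nabla^j\psi(C\theta)|^2$, so that $e_1=|\bar\zeta|^2+\|\zeta^\circ\|^2$.

- If $r=2$, applying (T1) to the components of $\zeta$ gives $\|\zeta^\circ\|^2\le se_2$. Here $t=s^{-1}+\frac12s^{-2}$.
- If $r=3$, then $\zeta$ is even, and (T2) gives $2\|\zeta^\circ\|^2\le se_2$. The matrix $\nabla^2\psi(C\theta)$ is odd and hence has mean zero, so (T1) gives $e_2\le se_3$. Here $t=s^{-1}+s^{-2}+\frac13s^{-3}$.

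In both cases, $\sum_{j\le r}e_j/j!\ge|\bar\zeta|^2+t\|(\nabla g)^\circ\|^2$. Lemma 1 now yields

$$\mathsf E(c^T\theta-f(y))^2\ge\mathrm{Var}\,g+t\|(\nabla g)^\circ\|^2+|\bar\zeta|^2\ge(c-C^T\bar\zeta)^TR_*(c-C^T\bar\zeta)+|\bar\zeta|^2.$$

The last expression is the risk of the estimator $\bar\zeta^Ty$ under the prior $\mathcal N(0,R_*)$. It is therefore at least $c^T\Sigma(R_*)c$. ∎

## Appendix D: Proof of Theorem 2

In the enlarged model, the covariance, the bounds, and the information matrix are block diagonal. The upper left block of (10) therefore gives one inclusion.

For the other, (8) shows that $R_*\prec R$. It thus suffices to approximate a given $M$ with $\Sigma(R_*)\prec M\preceq\Sigma(R)$.

*Step 1: Parameters.* Let $G_1=M^{-1}-\Omega-A$. The conditions on $M$ give $G_1\succeq G\succ0$ and

$$0\preceq G^{-1}-G_1^{-1}\prec\varepsilon(G^{-1}-D^{-1}).\tag{20}$$

For small $\delta\ge0$, let $\rho=\sqrt{s/(1+\delta+s)}$, and define $T\succeq0$ and $Y$ by

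$$T^2=\rho^{-2r}\big[(G-\delta I)^{-1}-(G_1-\delta I)^{-1}\big],\qquad Y=(G-\delta I)^{-1}-T^2.$$

Fix $\delta>0$ so small that $G-\delta I\succ0$, $D-2\delta I\succ0$, $k>2\delta$, and

$$Y\succ(D-2\delta I)^{-1}+\frac{(r+2\delta)(1+\delta)}{k-2\delta}\,T^2.\tag{21}$$

This is possible by continuity, because at $\delta=0$ inequality (21) is the strict inequality in (20).

*Step 2: A nonlinear statistic with small Hessian.* Take $m=rKn$. Label the coordinates of $x=\sqrt{1+\delta}\,\xi$ as $x_{ijl}$, with $i\le K$, $j\le n$, and $l\le r$.

Let $\chi_\lambda(u)=\lambda\sin(u/\lambda)$ and $a_{ijl}=\chi_{\log n}(x_{ijl})$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ below $r+\delta/2$ and $0$ above $r+\delta$. Define

$$u_i=\frac1{\sqrt n}\sum_j\prod_la_{ijl},\qquad S_i=\frac1n\sum_{j,l}\prod_{l'\ne l}a_{ijl'}^2,\qquad q_i=\chi_{n^{1/4}}(u_i)\,\varphi(S_i).$$

With derivatives taken in $x$, we have $|\nabla u_i|^2\le S_i$. The Hessians of $u_i$ and $S_i$ are block diagonal with $r\times r$ blocks. Uniformly in $x$, and up to powers of $\log n$,

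$$\|\nabla^2u_i\|_{\rm op}=O(n^{-1/2}),\qquad|\nabla S_i|=O(n^{-1/2}),\qquad\|\nabla^2S_i\|_{\rm op}=O(n^{-1}).$$

Also $|\chi_\lambda|\le\lambda$, $|\chi_\lambda'|\le1$, and $|\chi_\lambda''|\le1/\lambda$. The product rule then gives, for large $n$ and all $x$,

$$|\nabla q_i|^2\le r+2\delta,\qquad\|\nabla^2q_i\|_{\rm op}=O(n^{-1/4}).\tag{22}$$

*Step 3: The prior.* For $v\in\mathbb R^K$, let

$$\Psi_n(v)=n^{1/4}\Big(\sqrt{1+n^{-1/4}v^TY^{-1}v}-1\Big).$$

This function is even and nonnegative, with $0\preceq\nabla^2\Psi_n\preceq Y^{-1}$ and $|\nabla\Psi_n|=O(n^{1/8})$. It converges locally uniformly to $\frac12v^TY^{-1}v$. Set

$$V_n(\theta,\xi)=\tfrac12\theta^T(A+\delta I)\theta+\tfrac{1+\delta}2|\xi|^2+\Psi_n(\theta-Tq).$$

By (22), the Hessian of the last term is $J^T(\nabla^2\Psi_n)J$ plus a matrix of operator norm $O(n^{-1/8})$, where $J=[\,I,\ -T\,\partial q/\partial\xi\,]$.

Let $D_\delta=\mathrm{diag}(D-2\delta I,(k-2\delta)I)$. The $q_i$ depend on disjoint sets of coordinates, so (21) and (22) give $JD_\delta^{-1}J^T\preceq Y$. Equivalently, $J^TY^{-1}J\preceq D_\delta$. For large $n$, therefore, $V_n$ satisfies (11) with a margin of $\frac\delta2I$ on each side.

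Let $U_n\to I$ be any sequence of $K\times K$ matrices, and let $\pi_n\propto e^{-V_n(U_n\theta,\xi)}$. Because of the margin, $\pi_n$ satisfies (11) for large $n$. It has the following symmetries.

- Changing the signs of two coordinates with the same $(i,j)$ preserves $q$. Hence $\mathsf E\xi=0$ and $\mathsf E\theta\xi^T=0$.
- Changing the signs of $\theta$ and of all $x_{ij1}$ preserves $\pi_n$. Hence $\mathsf E\theta=0$.
- If $r=3$, then $q$ is odd, so $\pi_n$ is even.

*Step 4: An exactly normal approximation to $q$.* Let $Q$ be the law of $(\xi,z)$ when $x$ is standard normal. Under $Q$, we have $S_i\to r$ in probability. Also $u_i-u_i^0\to0$ in $L^2$, where $u_i^0=n^{-1/2}\sum_j\prod_lx_{ijl}$, because the summands are independent and centered. Thus $q_i-u_i^0\to0$ in probability.

Write $x=\rho\hat x+\sqrt{1-\rho^2}\,\tilde x$, where $\hat x$ is the standardized $z$ and $\tilde x$ is an independent standard normal vector. Suppressing $i$ and $j$,

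$$\prod_lx_l=\rho^r\prod_l\hat x_l+\sqrt{1-\rho^2}\sum_{l=1}^r\rho^{r-l}\,\tilde x_l\prod_{l'<l}x_{l'}\prod_{l'>l}\hat x_{l'}.$$

After summation over $j$, this expresses $u_i^0$ as $r+1$ terms of the form $\mathrm{const}\cdot\gamma^Tb/\sqrt n$. Here $\gamma=(\hat x_{ij1})_j$ in the first term and $\gamma=(\tilde x_{ijl})_j$ in the others. In each term, $b$ is independent of $\gamma$, and $|b|^2/n\to1$ in probability.

Replace each $b/\sqrt n$ by $b/|b|$, and call the resulting sum $q_i^\dagger$. Then $q-q^\dagger\to0$ in probability. Conditionally on $z$ and the $\tilde x_{l'}$ with $l'<l$, the $l$th term is centered normal with variance $(1-\rho^2)\rho^{2(r-l)}$. Consequently

$$q^\dagger=\hat q+e,$$

where $\hat q\sim\mathcal N(0,\rho^{2r}I)$ is a function of $z$, and $e\sim\mathcal N(0,(1-\rho^{2r})I)$ is independent of $z$.

*Step 5: The limit.* Under $\pi_n$, the law of $(\theta,\xi,z)$ is proportional to $w_n(\theta,q)\,d\theta\,dQ$, where

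$$w_n(\theta,v)=\exp\big[-\tfrac12(U_n\theta)^T(A+\delta I)U_n\theta-\Psi_n(U_n\theta-Tv)\big].$$

These functions converge locally uniformly to

$$w(\theta,v)=\exp\big[-\tfrac12\theta^T(A+\delta I)\theta-\tfrac12(\theta-Tv)^TY^{-1}(\theta-Tv)\big].$$

For large $n$, all of them are bounded by $e^{-c|\theta|^2}$ for one $c>0$. Dominated convergence gives

$$\int\mathsf E_Q\,|w_n(\theta,q)-w(\theta,q^\dagger)|\,d\theta\to0.$$

The total mass of $w(\theta,q^\dagger)\,d\theta\,dQ$ is positive and independent of $n$. By Lemma 2, we may compute limits under this measure, normalized, with $y$ generated by (1).

Integrating out $q^\dagger\sim\mathcal N(0,I)$ shows that $\theta$ is then normal with precision

$$A+\delta I+(Y+T^2)^{-1}=R^{-1}.$$

Integrating out only $e$ shows that, given $z$, it is normal with precision

$$A+\delta I+\big(Y+(1-\rho^{2r})T^2\big)^{-1}=A+G_1=M^{-1}-\Omega.$$

Observing $y$ adds $\Omega$ to this precision. Hence $\mathrm{Cov}_{\pi_n}(\theta)\to R$ and $M_\theta(\pi_n)\to M$.

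Finally, let $R_n$ be the covariance of $\theta$ obtained with $U_n=I$. The choice $U_n=R_n^{1/2}R^{-1/2}$ tends to $I$ and makes the covariance exactly $R$. With this choice, $\pi_n\in\Gamma_r^m(R)$. ∎

## Appendix E: Proof of Theorem 3

The rule (2) has risk $\mathrm{tr}\,\Sigma(R)$ throughout $\Gamma_r^m(R)$. Since $M_\theta(\pi)\succeq\Sigma(R_*)$, the upper bound follows.

For the lower bound, we use the standard device of a random-sign mixture. Fix $M$ and $\pi_n$ as in Appendix D. For signs $\sigma=(\sigma_{ij})$, let $\pi_{n,\sigma}$ be obtained by replacing $x_{ij1}$ with $\sigma_{ij}x_{ij1}$. This is a symmetry of the enlarged model. Therefore $\pi_{n,\sigma}\in\Gamma_r^m(R)$ and $M_\theta(\pi_{n,\sigma})=M_\theta(\pi_n)$.

Draw the signs independently and uniformly. The normalizing constants do not depend on $\sigma$, so the mixture law is proportional to $\mathsf E_\sigma w_n(\theta,q^\sigma)\,d\theta\,dQ$.

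The signs leave $S_i$ unchanged and turn $u_i$ into $n^{-1/2}\sum_j\sigma_{ij}\tau_{ij}$, where $\tau_{ij}=\prod_la_{ijl}$. We have $|\tau_{ij}|\le(\log n)^r$, and $n^{-1}\sum_j\tau_{ij}^2\to1$ in $Q$-probability. By Lindeberg's theorem, the conditional law of $q^\sigma$ given $\xi$ tends weakly to $\mathcal N(0,I)$, in $Q$-probability.

For each $\theta$, it follows that $\mathsf E_\sigma w_n(\theta,q^\sigma)$ tends in probability to a fixed multiple of the $\mathcal N(0,R)$ density. By dominated convergence, the mixture approaches in total variation the law under which $\theta\sim\mathcal N(0,R)$ is independent of $z$. By Lemma 2, its Bayes risk tends to $\mathrm{tr}\,\Sigma(R)$. Uniformly over estimators,

$$\max_\sigma\mathrm{reg}(\hat\theta,\pi_{n,\sigma})\ge\mathrm{tr}\,[\Sigma(R)-M]-o(1).$$

If $m$ is not a multiple of $rK$, give the remaining coordinates independent standard normal priors. This changes none of the Bayes risks. Letting $M\to\Sigma(R_*)$ completes the proof. ∎

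## Appendix F: Proof of Proposition 1

Assume $R_{nn}=I$. The posterior has curvature between $A+\Omega$ and $B+\Omega$. By Appendix A, $\mathrm{Cov}(\theta\mid y)=\Sigma(R_y)$ for some $R_y\in\mathcal R$.

Differentiation under the integral shows that $\mathsf E[\theta\mid y]$ has Jacobian $\Sigma(R_y)C^T$. It also shows that the negative log-density of $y$ has Hessian

$$I-C\Sigma(R_y)C^T=(I+CR_yC^T)^{-1}.$$

The regret equals $\mathsf E|\hat\theta-\mathsf E[\theta\mid y]|^2$, and the vector inside the norm has mean zero. Applying (T1) to its components bounds the regret by

$$\mathsf E\,\mathrm{tr}\big[(L-\Sigma(R_y)C^T)(I+CR_yC^T)(L-\Sigma(R_y)C^T)^T\big].$$

For each $y$, this trace is the regret of $\hat\theta$ under the prior $\mathcal N(\mu,R_y)$. Its average is at most its maximum over the compact set $\mathcal R$. ∎

## Appendix G: Proofs of the Corollaries

*Corollary 1.* For $\lambda\ge1$ and $x\in[0,1]$, Cauchy–Schwarz gives

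$$\big((1-x)+\lambda x\big)\big(x+(1-\varepsilon)(1-x)\big)\ge x(1-x)\big(1+\sqrt{\lambda(1-\varepsilon)}\big)^2,$$

with equality at some $x\in(0,1)$. Hence

$$\max_{0\le x\le1}\frac{d(x)}{1+(\lambda-1)x}=\frac{\varepsilon}{\big(1+\sqrt{\lambda(1-\varepsilon)}\big)^2}.\tag{23}$$

For (12), it suffices to bound $\Sigma(R)-\Sigma(R_*)$, and by continuity we may assume $G\succ0$. The matrix

$$(\Sigma_{\max}-\Sigma(R))^{-1}=\Sigma_{\max}^{-1}+\Sigma_{\max}^{-1}G^{-1}\Sigma_{\max}^{-1}$$

is affine in $G^{-1}$. Therefore (7) implies

$$(\Sigma_{\max}-\Sigma(R_*))^{-1}=(1-\varepsilon)(\Sigma_{\max}-\Sigma(R))^{-1}+\varepsilon(\Sigma_{\max}-\Sigma_{\min})^{-1}.$$

Diagonalizing as in (8) gives $\Sigma(R)-\Sigma(R_*)\preceq(\max d)(\Sigma_{\max}-\Sigma_{\min})$. Now use (23) with $\lambda=1$. Equality holds when $\Sigma_{\max}-\Sigma(R)=x(\Sigma_{\max}-\Sigma_{\min})$ for the maximizing $x$, so Theorem 2 proves sharpness.

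For (13), enlarge the class by replacing $B$ with $\kappa A$, and normalize $A=I$. In a common eigenbasis, $R^{-1}$ and $R_*^{-1}$ have eigenvalues $1+kx_i$ and $1+kx_i+kd(x_i)$. By (23) with $\lambda=\kappa$, we have $R_*^{-1}\preceq\Lambda R^{-1}$. Thus

$$M(\pi)^{-1}\preceq R_*^{-1}+\Omega\preceq\Lambda\,\Sigma(R)^{-1}.$$

Sharpness follows from Theorem 2 with $K=1$, $C=0$, $B=\kappa A$, and the maximizing $x$. ∎

*Corollary 2.* After a change on a null set, $W$ is lower semicontinuous. Take its Moreau envelopes and mollify them with sufficiently narrow even kernels. This gives smooth convex functions, each with bounded Hessian, that converge pointwise to $W$ and share an affine lower bound. They are even if $W$ is even.

The corresponding priors converge to $\pi$ in total variation, with bounded fourth moments. Each satisfies (13) for some $\kappa$, and

$$\Lambda\le\frac1{1-\varepsilon}\le\frac{1}{1-(s/(1+s))^r}.$$

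Lemma 2 gives the claim. The constant is sharp because $\Lambda$ tends to the last expression as $\kappa\to\infty$. ∎

*Corollary 3.* Stack the initial state and all noises up to the given time into $\theta$. Its density satisfies (4) with $B=\kappa A$, where $A=\mathrm{diag}(A_i)$. The state and the measurement record are linear functions of $\theta$, and the Kalman filter is the best affine estimator of the state.

Add independent $\mathcal N(0,\sigma^2I)$ noise to the record. This cannot decrease the best affine error. Inequality (13) now applies, and $\Lambda$ increases to (14) as $s\to\infty$.

As $\sigma\to0$, the Bayes error of each linear function of $\theta$ has upper limit at most its value without added noise. Indeed, bounded continuous estimators are dense in $L^2$, and the risk of each is continuous at $\sigma=0$. This proves the bound.

The examples showing that (13) is sharp are one-step filtering problems with normal measurement noise. Letting $s\to\infty$ in them shows that (14) is sharp. ∎
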